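\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=3.25cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Hardmax transformers with non-scalar value matrices]{Clustering in pure-attention hardmax transformers\\ with non-scalar value matrices}
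\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The tokens of a deep hardmax transformer are known to cluster when the attention matrix is positive definite and the value matrix is a positive multiple of the identity. Other value matrices have remained out of reach, because the convex hull of the tokens need not shrink. Here, we prove that tokens converge from every input for a class of value matrices that has non-empty interior and contains all matrices, of any rank, that are self-adjoint and positive semidefinite for the attention inner product. The proof replaces the shrinking hull with an extremal argument on accumulation points. For rank-deficient value matrices and almost every input, we show that attention freezes after finitely many layers and that tokens converge exponentially to parallel affine subspaces, one for each leader. We then give examples of blow-up and oscillation showing that none of our hypotheses can be deleted. Finally, we prove convergence for a class of multi-head transformers whose attention matrices may be non-symmetric or singular.
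\end{abstract}
\maketitle

\section{Introduction}
A self-attention sublayer has two sets of weights. The attention matrix decides which tokens interact, and the value matrix decides how this interaction moves them. The hardmax limit gives a transparent geometric picture of the first mechanism, but its convergence theory has so far required the second to be a multiplication by a scalar.

In this work, we remove that restriction. Fix $A,V\in\R^{d\times d}$ with $I+V$ invertible, and write $[n]=\{1,\dots,n\}$. Starting from an input $z_1^0,\dots,z_n^0\in\R^d$, a \emph{pure-attention hardmax transformer} updates its tokens by
\begin{subequations}\label{eq:model}
\begin{equation}\label{eq:model-a}
z_i^{t+1}=(I+V)^{-1}\big(z_i^t+Vy_i^t\big),\qquad y_i^t=\avg_{j\in\CC_i^t}z_j^t,
\end{equation}
where $\avg$ denotes the arithmetic mean and
\begin{equation}\label{eq:model-b}
\CC_i^t=\Big\{j\in[n]:\ \langle Az_i^t,z_j^t\rangle=\max_{\ell\in[n]}\langle Az_i^t,z_\ell^t\rangle\Big\}.
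\end{equation}
\end{subequations}
We say that token $i$ \emph{attends to} the tokens in $\CC_i^t$, and we also call the layer index $t$ time.

Alcalde, Fantuzzi and Zuazua \cite[Theorem 1.1]{AFZ} analyzed \eqref{eq:model} for $A$ symmetric positive definite, $V=\alpha I$ with $\alpha>0$, and distinct nonzero inputs. They proved that all tokens converge. The limits are the vertices of a polytope, occupied by special tokens called leaders, or projections of the origin onto its faces. The case of other value matrices is posed as an open problem in \cite[\S7]{AFZ}, and is left open again in \cite[\S2.2]{AGR}.

\subsection{Our results}
We have three convergence theorems and a set of counterexamples.

\subsubsection{Asymptotic clustering}
Write $\|x\|_A=\langle Ax,x\rangle^{1/2}$.

\begin{assumption}\label{ass}
The matrices $A$ and $V$ have the following properties.
\begin{enumerate}[label=\textup{(A\arabic*)}]
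\item $A$ is symmetric and positive definite.
\item $\|(I+V)w\|_A>\|w\|_A$ for every $w\notin\ker V$.
\item $V$ is diagonalizable over $\R$ and its eigenvalues are non-negative.
\end{enumerate}
\end{assumption}

Given (A1), the other two conditions hold whenever $AV$ is symmetric positive semidefinite. They also hold on a non-empty open set of matrices $V$ (see Section~\ref{sec:model}). Let $\Pi$ be the $A$-orthogonal projection onto the range of $V$, so $\Pi=I$ if $V$ is invertible.

\begin{definition}
Token $i$ is a \emph{leader at layer $t$} if $z_j^t=z_i^t$ for all $j\in\CC_i^t$. The set of such tokens is $\LL_t$. A \emph{recurrent leader} is a token that lies in $\LL_t$ for infinitely many $t$.
\end{definition}

For distinct tokens, $i\in\LL_t$ is the condition $\CC_i^t=\{i\}$ of \cite{AFZ}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold for every $n$ and every input.
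\begin{enumerate}[(i)]
\item Each token $z_i^t$ converges to a point $s_i$.
\item Each vertex of the polytope $\KK=\co\{\Pi s_1,\dots,\Pi s_n\}$ equals $\Pi s_\ell$ for a recurrent leader $\ell$. Outside a Lebesgue null set of inputs, so does each of the points $\Pi s_i$.
\item If $V$ is invertible, each $s_i$ is the projection of the origin, in the norm $\|\cdot\|_A$, onto a face of $\KK$ (possibly $\KK$ itself). If also $s_i\ne0$, then $s_i\in\partial\KK$.
\item If $\LL_t$ is eventually constant, the convergence is exponential. This is always the case when $V=\alpha I$.
\end{enumerate}
\end{theorem}

\begin{remark}
The analysis in \cite{AFZ} uses that the convex hull of the tokens shrinks and that a leader never moves again. Both facts fail for \emph{every} non-scalar $V$ (Example~\ref{ex:displaced}). This is why (ii) refers to recurrent leaders.
\end{remark}

The proof of Theorem~\ref{thm:main} has three steps. First, we bound the tokens in a norm adapted to $V$ (Lemma~\ref{lem:box}). Second, supposing that some tokens do not converge, we select an extremal accumulation point and show that attention is balanced near it (Lemma~\ref{lem:extremal}). Third, we prove that a token that comes close enough to this point is trapped there, which is a contradiction (Proposition~\ref{prop:trap}). Parts (ii)--(iv) then follow from the limiting attention pattern.

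\subsubsection{Low-rank value matrices}
For singular $V$, we recover the finite-time stabilization of leaders and obtain an explicit rate. Condition (A3) is needed only to ensure boundedness.

\begin{theorem}\label{thm:lowrank}
Assume \textup{(A1)} and \textup{(A2)}, and let $V\neq0$ be singular. For almost every input, either the trajectory is unbounded, which is impossible under \textup{(A3)}, or there exist a layer $T$ and a map $\sigma:[n]\to[n]$ such that:
\begin{enumerate}[(i)]
\item $\CC_i^t=\{\sigma(i)\}$ for all $i$ and all $t\ge T$. The set $\LL=\{\ell:\sigma(\ell)=\ell\}$ is not empty, and its tokens do not move after layer $T$.
\item The affine subspaces $z_\ell^T+\ker V$, $\ell\in\LL$, are distinct, and each token $z_i^t$ converges to a point $s_i$ in one of them.
\item $\limsup_{t\to\infty}\|z_i^t-s_i\|^{1/t}\le\max_\lambda|1+\lambda|^{-1}<1$, where $\lambda$ ranges over the nonzero eigenvalues of $V$.
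\end{enumerate}
\end{theorem}

For $A=I$ and $V=uu^\top$, these subspaces are hyperplanes perpendicular to $u$. This proves the behavior observed numerically for such matrices in \cite[\S7]{AFZ}.

\subsubsection{Failure of clustering}
None of the three conditions can be deleted from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:fail}
Convergence fails in each of the following situations.
\begin{enumerate}[(i)]
\item Let $A=I$ and $V=\left(\begin{smallmatrix}\alpha&\beta\\-\beta&\alpha\end{smallmatrix}\right)$, where $0<\alpha\le1/2$ and $\beta>0$ is small enough. For some $n$ and some input, all tokens diverge exponentially.
\item Let $A=I$, and let $V$ be singular, with $\ker V\perp\ran V$, and satisfy \textup{(A3)}. If $\|(I+V)w\|<\|w\|$ for some $w$, there is a non-empty open set of three-token inputs for which one token does not converge.
\item Let $V=\alpha\operatorname{diag}(1,1,0,0,0)$ with $\alpha>0$. There are non-symmetric matrices $A$ arbitrarily close to $I$ for which some input produces a token that does not converge.
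\end{enumerate}
\end{theorem}

By (i), an arbitrarily small rotational perturbation of $V=\alpha I$ can destroy the conclusion of \cite[Theorem 1.1]{AFZ}. Within the class of matrices in (ii), condition (A2) is the exact threshold for convergence, apart from the case of equality.

\subsubsection{Several heads}
Symmetry and definiteness of the attention matrix can be traded for a relation with the value matrix, even when there are several heads. Given pairs $(A_h,V_h)$, $h\in[H]$, define $y_{i,h}^t$ as in \eqref{eq:model} with $A_h$ in place of $A$, and consider
\begin{equation}\label{eq:multi}
z_i^{t+1}=N^{-1}\Big(z_i^t+\sum_{h=1}^HV_hy_{i,h}^t\Big),\qquad N=I+\sum_{h=1}^HV_h.
\end{equation}

\begin{theorem}\label{thm:multi}
Suppose that $V_1,\dots,V_H$ are diagonal in a common real basis, with non-negative eigenvalues. Suppose also that $A_h=(N^{-1}V_h)^\top M$ for all $h$, where $M$ is symmetric positive definite. Then every token converges from every input, and
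\[
\sum_{t\ge0}\|z_i^{t+1}-z_i^t\|^2\le c\max_j\|z_j^0\|^2
\]
with $c$ independent of $n$ and of the input.
\end{theorem}

The choice $M=N$ covers commuting symmetric positive semidefinite matrices $A_h=V_h$ of any ranks. For $H=1$, a diagonal $V$ with distinct entries and a non-diagonal $M$ give a non-symmetric attention matrix.

\subsection{Related work}
The closest works are \cite{AFZ} and its sequel by Alcalde, Geshkovski and Ruiz-Balet \cite{AGR}. The latter interprets \eqref{eq:model} as a Frank--Wolfe method with a matrix-valued step size, but its convergence theorems concern scalar, possibly layer-dependent, value matrices. For positive definite $A$, it proves exponential convergence with an explicit rate when all vertices of the initial convex hull are leaders and there are no ties \cite[Theorem 4.2]{AGR}. For $V=\alpha I$, Theorem~\ref{thm:main}(iv) removes these conditions on the input, though with a cruder rate. Hardmax equilibria are studied further in \cite[\S4.1]{AFZ2}, with a view to interpolation.

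Non-scalar value matrices have been analyzed in softmax models. Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR} prove clustering of rescaled tokens along the leading eigenspace of $V$, under spectral and compatibility conditions. Altafini \cite{Alt} classifies equilibria and studies their stability for a discrete-time model on the sphere. Those dynamics differ from \eqref{eq:model}, for which we prove convergence of all coordinates.

Several of our tools are borrowed. The monotonicity of extreme eigencoordinates in Lemma~\ref{lem:box} is used in \cite{GLPR}, and Lemma~\ref{lem:generic} is a variant of \cite[Lemma 2.1]{AGR}. The function $g$ in Section~\ref{sec:clusters} is the negative of a power distance, whose link with hardmax attention is noted in \cite[Remark 4.6]{AGR}. The proof of Theorem~\ref{thm:main}(iv) is a standard consensus estimate \cite{BHOT}. Tying attention and value matrices to obtain a variational structure appears in \cite{SABP}, and the energy estimate behind Theorem~\ref{thm:multi} generalizes \cite[Lemma 3.2]{AFZ}.

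Finally, (A2) says that $(I+V)^{-1}$ is a paracontraction, and deducing convergence from non-expansiveness near an accumulation point is classical in that theory \cite{EKN}. Its convergence theorems do not apply here, since they allow arbitrary switching, and a token made to alternate between two fixed leaders need not converge. The main new ingredient is the extremal argument that rules out such switching.

\subsection{Outline}
Section~\ref{sec:model} discusses the model and its assumptions, and Section~\ref{sec:prelim} collects basic facts. We prove convergence in Section~\ref{sec:clusters} and complete the proofs of Theorems~\ref{thm:main} and~\ref{thm:lowrank} in Section~\ref{sec:leaders}. Theorems~\ref{thm:fail} and~\ref{thm:multi} are proven in Section~\ref{sec:role}. Section~\ref{sec:conclusion} lists what remains open.

\section{Transformers with a non-scalar value matrix}\label{sec:model}

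\subsection{The model}
Equation \eqref{eq:model-a} composes the self-attention sublayer $z_i\mapsto z_i+Vy_i$ with the normalization $z\mapsto(I+V)^{-1}z$, as in \cite[\S7]{AFZ} and \cite[eq.~(3)]{AGR}. Setting
\[
Q=(I+V)^{-1},\qquad P=I-Q=QV=VQ,
\]
we can write it as
\begin{equation}\label{eq:PQ}
z_i^{t+1}=Qz_i^t+Py_i^t=y_i^t+Q(z_i^t-y_i^t).
\end{equation}
The matrices $P$ and $V$ have the same kernel and the same range.

\subsection{Admissible matrices}
Assume (A1). If $AV$ is symmetric positive semidefinite, then $V$ is self-adjoint and positive semidefinite for the inner product defined by $A$. This gives (A3), and (A2) follows from
\begin{equation}\label{eq:expand}
\|(I+V)w\|_A^2-\|w\|_A^2=2\langle AVw,w\rangle+\|Vw\|_A^2.
\end{equation}
If such a $V$ has distinct positive eigenvalues, both conditions survive every small perturbation of $V$. Also, if $V_0$ is any diagonalizable matrix with positive eigenvalues, then $\tau V_0$ is admissible for all large $\tau$.

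\section{Preliminary observations}\label{sec:prelim}
In Sections~\ref{sec:prelim}--\ref{sec:leaders} we assume (A1) and (A2), and we say explicitly when (A3) is used. If $A=B^\top B$ with $B$ invertible, the substitution $z\mapsto Bz$ replaces $(A,V)$ with $(I,BVB^{-1})$ and preserves all hypotheses and conclusions. We therefore take $A=I$.

\subsection{Kernel components do not move}

\begin{lemma}\label{lem:Q}
If $Px\ne0$, then $\|Qx\|<\|x\|$. Moreover, $\ker V=(\ran V)^\perp$, the restriction of $Q$ to the invariant subspace $\ran V$ has norm $\rho<1$, and $c_i=(I-\Pi)z_i^t$ does not depend on $t$.
\end{lemma}
\begin{proof}
The first claim is (A2) with $w=Qx$. For $c\in\ker V$, apply \eqref{eq:expand} to $w+\tau c$ to get
\[
2\langle Vw,w+\tau c\rangle+\|Vw\|^2\ge0\qquad\text{for all }\tau\in\R.
\]
Hence $\langle Vw,c\rangle=0$ for all $w$, and $\ker V=(\ran V)^\perp$ by counting dimensions. The first claim now applies on the unit sphere of $\ran V$, so $\rho<1$ by compactness. Finally, $z_i^{t+1}-z_i^t=P(y_i^t-z_i^t)\in\ran V$.
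\end{proof}

\subsection{Tokens attend to tokens of larger norm}
Call $G\subseteq[n]$ \emph{closed at time $t$} if $\CC_i^t\subseteq G$ for every $i\in G$.

\begin{lemma}\label{lem:uphill}
If $j\in\CC_i^t$ and $z_j^t\ne z_i^t$, then $\|z_j^t\|>\|z_i^t\|$. Consequently, every non-empty set that is closed at time $t$ meets $\LL_t$.
\end{lemma}
\begin{proof}
Since $\langle z_i^t,z_j^t-z_i^t\rangle\ge0$, we have $\|z_j^t\|^2\ge\|z_i^t\|^2+\|z_j^t-z_i^t\|^2$. A token of largest norm in a closed set is therefore a leader.
\end{proof}

\subsection{Tokens stay in a box}
Under (A3), fix an eigenbasis of $V$ and let $\|x\|_\square$ be the largest absolute value of a coordinate of $x$ in this basis.

\begin{lemma}\label{lem:box}
Under \textup{(A3)}, $\|Qx+Py\|_\square\le\max\{\|x\|_\square,\|y\|_\square\}$ for all $x,y$. In particular, all trajectories are bounded.
\end{lemma}
\begin{proof}
In a coordinate with eigenvalue $\lambda$, the matrices $P$ and $Q$ act as $p=\lambda/(1+\lambda)\in[0,1)$ and $1-p$. This gives the inequality, and \eqref{eq:PQ} shows that $\max_i\|z_i^t\|_\square$ cannot increase.
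\end{proof}

This proof does not use (A1) or (A2). The box cannot be replaced by the convex hull.

\begin{example}\label{ex:displaced}
If $V$ is not scalar, there is a nonzero $v$ that is not an eigenvector of $Q^\top$. Choose $w$ with $\langle v,w\rangle<0<\langle v,Qw\rangle$, small enough that $\langle v+w,w\rangle<0$. For $z_1^0=v$ and $z_2^0=v+w$ we have $\CC_1^0=\CC_2^0=\{1\}$. Thus $z_1^1=v$ and $z_2^1=v+Qw$. Since $\langle v,z_2^1\rangle>\|v\|^2$, the second token has left the initial convex hull, and $\CC_1^1=\{2\}$. The former leader now moves by $QPw\neq0$.
\end{example}

\subsection{Ties are exceptional}
Call an input \emph{generic} if, for all $t$, all $i$ and all $j\ne k$:
\begin{enumerate}[label=(G\arabic*)]
\item $\langle z_i^t,z_j^t-z_k^t\rangle\ne0$;
\item $\Pi z_j^t\ne\Pi z_k^t$, provided $V\ne0$;
\item $\langle c_i,c_j-c_k\rangle\ne0$, provided $V$ is singular.
\end{enumerate}

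\begin{lemma}\label{lem:generic}
Almost every input is generic.
\end{lemma}
\begin{proof}
The set $E\subset(\R^d)^n$ of configurations violating one of these conditions lies in a finite union of zero sets of nonzero polynomials, so it is null. Outside $E$, tokens are distinct and each $i$ attends to a single token $\sigma(i)$. The next configuration is then obtained from the linear map $F_\sigma:(z_i)_i\mapsto(Qz_i+Pz_{\sigma(i)})_i$. By Lemma~\ref{lem:uphill}, ordering the tokens by norm makes $F_\sigma$ block triangular with diagonal blocks $Q$ or $I$, so it is invertible. Considering the first visit to $E$, we see that every non-generic input lies in the preimage of $E$ under a finite product of invertible maps $F_\sigma$. There are countably many such products.
\end{proof}

\section{Convergence of the tokens}\label{sec:clusters}
Consider a bounded trajectory, and suppose that the set $\NN$ of tokens that do not converge is not empty. In Section~\ref{ss:extremal} we identify a special accumulation point. In Section~\ref{ss:trap} we derive a contradiction under either of two additional hypotheses.

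\subsection{An extremal accumulation point}\label{ss:extremal}
For $j\notin\NN$, let $s_j=\lim_t z_j^t$. Let $\Omega$ be the set of all accumulation points of the sequences $(z_k^t)_t$ with $k\in\NN$, and put $\Omega'=\Omega\cup\{s_j:j\notin\NN\}$. Both sets are compact and non-empty. Define
\[
g(z,y)=2\langle z,y\rangle-\|z\|^2=\|y\|^2-\|z-y\|^2.
\]
The first expression shows that $g$ is affine in $y$ and that attention maximizes it over $y$. The second shows that, for fixed $y$, the update \eqref{eq:PQ} cannot decrease it. Choose $(v,y^\star)\in\Omega\times\Omega'$ with
\[
g(v,y^\star)=g^\star:=\max_{\Omega\times\Omega'}g.
\]
Since $g(z,y)=g(y,y)-\|z-y\|^2$,
\begin{equation}\label{eq:rigid}
z,y\in\Omega\ \text{ and }\ g(z,y)=g^\star\quad\Longrightarrow\quad z=y.
\end{equation}
In particular, either $y^\star=v$ or $y^\star=s_j$ for some $j\notin\NN$.

For the rest of this section, we set $s_j=v$ for all $j\in\NN$, and we fix a token $i\in\NN$ that accumulates at $v$.

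\begin{lemma}\label{lem:extremal}
Fix any norm $|\cdot|$ on $\R^d$. For every $\varepsilon>0$ there exist $\delta(\varepsilon)\in(0,\varepsilon)$ and $T(\varepsilon)$ with the following property. If $k\in\NN$, $t\ge T(\varepsilon)$ and $|z_k^t-v|\le\delta(\varepsilon)$, then
\begin{gather}
|z_j^t-s_j|\le\varepsilon\quad\text{for all }j\in\CC_k^t,\label{eq:local}\\
z_k^{t+1}-v=Q(z_k^t-v)+P\avg_{j\in\CC_k^t}(z_j^t-s_j).\label{eq:balanced}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:PQ}, identity \eqref{eq:balanced} is equivalent to $P(\avg_{j\in\CC_k^t}s_j-v)=0$.

Suppose the lemma is false for some $\varepsilon$. Then there are $k\in\NN$ and times $t_m\to\infty$ such that $z_k^{t_m}\to v$ and one of the two conclusions fails at each $t_m$. Passing to a subsequence, we may assume that $\CC_k^{t_m}=C$ is fixed and that $z_j^{t_m}\to x_j$ for every $j\in[n]$. Here $x_k=v$, $x_j\in\Omega$ for $j\in\NN$, and $x_j=s_j$ for $j\notin\NN$. Thus all $x_j$ lie in $\Omega'$, and $y^\star$ is one of them. Taking limits in \eqref{eq:model-b} gives
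\begin{equation}\label{eq:attained}
g(v,x_j)=\max_{\ell\in[n]}g(v,x_\ell)=g^\star\qquad\text{for all }j\in C.
\end{equation}
By \eqref{eq:rigid}, $x_j=v$ for $j\in C\cap\NN$. Hence $x_j=s_j$ for all $j\in C$, and \eqref{eq:local} holds for large $m$.

Next, let $\bar s=\avg_{j\in C}s_j$. The points $z_k^{t_m+1}$ converge to $v^+=\bar s+Q(v-\bar s)$, so $v^+\in\Omega$ and $g(v^+,s_j)\le g^\star$ for $j\in C$. Averaging over $C$ and using \eqref{eq:attained}, we obtain
\[
\|\bar s\|^2-\|Q(v-\bar s)\|^2=g(v^+,\bar s)\le g^\star=g(v,\bar s)=\|\bar s\|^2-\|v-\bar s\|^2.
\]
Lemma~\ref{lem:Q} forces $P(v-\bar s)=0$. Thus \eqref{eq:balanced} also holds at $t_m$, a contradiction.
\end{proof}

\subsection{Tokens are trapped}\label{ss:trap}
A token near $v$ might still be pulled away gradually by other non-convergent tokens. To exclude this, we follow a group of tokens near $v$ and let its radius grow only when it gains a member.

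\begin{prop}\label{prop:trap}
Under \textup{(A3)}, every token converges.
\end{prop}
\begin{proof}
The trajectory is bounded by Lemma~\ref{lem:box}. Suppose $\NN\ne\emptyset$, and use Lemma~\ref{lem:extremal} with the norm $\|\cdot\|_\square$. Given $\varepsilon>0$, define $\varepsilon_1<\dots<\varepsilon_{n+1}=\varepsilon$ by $\varepsilon_r=\delta(\varepsilon_{r+1})$. Choose $T\ge\max_rT(\varepsilon_r)$ such that
\[
\|z_i^T-v\|_\square\le\varepsilon_1,\qquad \|z_j^t-s_j\|_\square\le\varepsilon_1\quad\text{for all }j\notin\NN,\ t\ge T.
\]
Say that $G$ is \emph{confined at time $t$} if $i\in G\subseteq\NN$ and $\|z_k^t-v\|_\square\le\varepsilon_{|G|}$ for all $k\in G$. We claim that a confined set exists at every $t\ge T$. At time $T$ we can take $\{i\}$.

Suppose the claim holds at time $t$, and take a confined set $G$ of largest cardinality $r$. Let $k\in G$. Since $\varepsilon_r=\delta(\varepsilon_{r+1})$, Lemma~\ref{lem:extremal} applies to $k$. If $k$ attended to some $j\in\NN\setminus G$, then \eqref{eq:local} would give $\|z_j^t-v\|_\square\le\varepsilon_{r+1}$, and $G\cup\{j\}$ would be a larger confined set. Therefore each $j\in\CC_k^t$ lies in $G$ or outside $\NN$. In both cases $\|z_j^t-s_j\|_\square\le\varepsilon_r$. By \eqref{eq:balanced} and Lemma~\ref{lem:box}, $\|z_k^{t+1}-v\|_\square\le\varepsilon_r$. Thus $G$ is confined at time $t+1$, proving the claim.

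It follows that $\|z_i^t-v\|_\square\le\varepsilon$ for all $t\ge T$. Since $\varepsilon$ is arbitrary, $z_i^t\to v$, contradicting $i\in\NN$.
\end{proof}

This proves Theorem~\ref{thm:main}(i). If the kernel components keep the tokens apart, no spectral condition is needed.

\begin{prop}\label{prop:kernel}
If the trajectory is bounded and $c_1,\dots,c_n$ are distinct, every token converges.
\end{prop}
\begin{proof}
Suppose $\NN\ne\emptyset$. Since $(I-\Pi)v=c_i$, we have $u^t:=z_i^t-v\in\ran V$ and $\|z_j^t-v\|\ge\|c_j-c_i\|$ for all $j$ and $t$. Apply Lemma~\ref{lem:extremal} with the Euclidean norm and with $0<\varepsilon<\min_{j\ne i}\|c_j-c_i\|$. For $0<r\le\delta(\varepsilon)$, choose $T\ge T(\varepsilon)$ such that $\|u^T\|\le r$ and
\[
\|P(z_j^t-s_j)\|\le(1-\rho)r\qquad\text{for all }j\notin\NN,\ t\ge T.
\]
Suppose $t\ge T$ and $\|u^t\|\le r$. By \eqref{eq:local}, $\CC_i^t\cap\NN\subseteq\{i\}$. By \eqref{eq:balanced}, $u^{t+1}$ is the mean of the vectors $Qu^t+P(z_j^t-s_j)$ over $j\in\CC_i^t$. For $j=i$ this vector is $u^t$, and for $j\notin\NN$ its norm is at most $\rho r+(1-\rho)r$. Hence $\|u^t\|\le r$ for all $t\ge T$. Letting $r\to0$ gives $z_i^t\to v$, a contradiction.
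\end{proof}

\section{Cluster points, leaders and rates}\label{sec:leaders}
We now consider a trajectory in which all tokens converge. Write $s_i=\lim_tz_i^t$ and $u_i^t=z_i^t-s_i\in\ran V$.

\subsection{The limiting attention pattern}

\begin{lemma}\label{lem:limit}
There exists $T$ such that, for all $t\ge T$ and $i\in[n]$,
\begin{gather}
\langle s_i,s_j\rangle=\max_{\ell\in[n]}\langle s_i,s_\ell\rangle\quad\text{for all }j\in\CC_i^t,\label{eq:limmax}\\
\Pi s_i=\avg_{j\in\CC_i^t}\Pi s_j,\label{eq:limavg}\\
u_i^{t+1}=Qu_i^t+P\avg_{j\in\CC_i^t}u_j^t.\label{eq:error}
\end{gather}
\end{lemma}
\begin{proof}
After some time $T$, each sequence $(\CC_i^t)_t$ only takes values that it takes infinitely often. Passing to the limit along the occurrences of such a value $C$ gives \eqref{eq:limmax} and $s_i=Qs_i+P\avg_{j\in C}s_j$. The latter identity is equivalent to \eqref{eq:limavg}, because $\ker P=\ker\Pi$. Subtracting it from \eqref{eq:PQ} gives \eqref{eq:error}.
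\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Let $w$ be one of the points $\Pi s_i$, and put $G=\{i:\Pi s_i=w\}$. If $w$ is a vertex of $\KK$, then \eqref{eq:limavg} shows that $G$ is closed at every $t\ge T$. For a generic input this holds for every such $w$, since all attention sets are singletons. By Lemma~\ref{lem:uphill}, $G$ contains a leader at every $t\geq T$. Being finite, it contains a recurrent leader. This proves (ii).

If $V$ is invertible, then $\Pi=I$. Averaging \eqref{eq:limmax} over $\CC_i^T$ and using \eqref{eq:limavg} gives $\max_{x\in\KK}\langle s_i,x\rangle=\|s_i\|^2$. The maximizers form a face of $\KK$ containing $s_i$, which lies in $\partial\KK$ if $s_i\ne0$. Every $x$ in this face satisfies $\|x\|^2=\|s_i\|^2+\|x-s_i\|^2$. This proves (iii).
\end{proof}

\subsection{Exponential convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
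Increase $T$ so that $\LL_t=\LL$ for $t\ge T$. Then $\LL\neq\emptyset$, and $u_\ell^t=0$ for $\ell\in\LL$ and $t\ge T$. Let $\xi_i^t$ be a coordinate of $u_i^t$ in the eigenbasis of $V$. If the eigenvalue is zero, this coordinate vanishes. Otherwise, \eqref{eq:error} reads
\[
\xi_i^{t+1}=(1-p)\xi_i^t+p\avg_{j\in\CC_i^t}\xi_j^t
\]
for some $p\in(0,1)$, so $\max_i|\xi_i^t|$ does not increase. Fix $t\ge T$, and set $m=\max_i|\xi_i^t|$ and $\theta=\min\{1-p,p/n\}$. We construct sets $\LL=G_0\subseteq G_1\subseteq\dots\subseteq G_n=[n]$ such that
\[
|\xi_i^{t+r}|\le(1-\theta^r)m\qquad\text{for }i\in G_r.
\]
This holds for $r=0$. If it holds for $r$, then every token of $G_r$ satisfies the next bound, thanks to the weight $1-p$ on its own value. If $G_r\ne[n]$, take a token outside $G_r$ of largest norm at time $t+r$. It is not a leader, so by Lemma~\ref{lem:uphill} it attends to a token of $G_r$, which receives weight at least $p/n$. It therefore satisfies the next bound too, and we add it to form $G_{r+1}$. Hence $\max_i|\xi_i^{t+n}|\le(1-\theta^n)m$, which gives exponential convergence.

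For $V=\alpha I$, we argue as in \cite[Lemma 5.1]{AFZ}. If $i\in\LL_t$, the tokens located at $z_i^t$ do not move at time $t$. All other tokens satisfy $\langle z_i^t,z_j^t\rangle<\|z_i^t\|^2$, and this strict inequality passes to $z_j^{t+1}=(z_j^t+\alpha y_j^t)/(1+\alpha)$. Thus $\LL_t\subseteq\LL_{t+1}$, and $\LL_t$ is eventually constant.
\end{proof}

\subsection{Attention freezes for low-rank value matrices}

\begin{proof}[Proof of Theorem~\ref{thm:lowrank}]
By Lemmas~\ref{lem:box} and~\ref{lem:generic}, it suffices to treat a generic input with a bounded trajectory. By (G3) the $c_i$ are distinct, so all tokens converge by Proposition~\ref{prop:kernel}. Take $T$ from Lemma~\ref{lem:limit}.

Fix $i$ and let $G=\{k:\Pi s_k=\Pi s_i\}$. For $t\ge T$, the unique element of $\CC_i^t$ lies in $G$ by \eqref{eq:limavg}. By \eqref{eq:limmax}, it maximizes over $k\in G$ the quantity
\[
\langle s_i,s_k\rangle=\|\Pi s_i\|^2+\langle c_i,c_k\rangle.
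\]
By (G3) there is exactly one maximizer $\sigma(i)$, and it does not depend on $t$. By Lemma~\ref{lem:uphill}, iterating $\sigma$ from any $i$ leads to a fixed point $\ell$, and then $z_\ell^t=z_\ell^T$ for $t\ge T$. This proves (i). It also gives $\Pi s_i=\Pi z_\ell^T$, which together with (G2) proves (ii).

Finally, for $t\ge T$ the errors of the leaders vanish. By \eqref{eq:error}, the remaining errors evolve under a fixed linear map. Ordering tokens by their norms at time $T$ makes this map block triangular, with all diagonal blocks equal to $Q|_{\ran V}$. Its eigenvalues are $(1+\lambda)^{-1}$ for the nonzero eigenvalues $\lambda$ of $V$, and their moduli are at most $\rho<1$. The spectral radius formula gives (iii).
\end{proof}

\section{The role of the assumptions}\label{sec:role}
We first prove the three parts of Theorem~\ref{thm:fail}, and then turn to several heads. We identify $\R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\re(\bar xy)$.

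\subsection{Complex eigenvalues can cause blow-up}
We construct a ring of tokens that each layer maps to a larger, rotated copy of itself.

\begin{proof}[Proof of Theorem~\ref{thm:fail}(i)]
The matrix $Q$ is multiplication by $q=(1+\alpha-\ii\beta)^{-1}$. We have $|q|<1$, $\re q>0$ and $\im q>0$. Put $\kappa=1+q+q^2$. At $\beta=0$ we would have $\kappa\ge19/9$, so $|\kappa|>2$ for small $\beta$. Moreover,
\[
\im\kappa=(1+2\re q)\im q>0,\qquad \im(\kappa/q)=(1-|q|^{-2})\im q<0.
\]
Consequently,
\begin{equation}\label{eq:signs}
\im(1/\kappa)<0<\im(q/\kappa),\qquad |q/\kappa|<|1/\kappa|<1/2.
\end{equation}

For $\mu$ near $1$, set $a=1+(\mu-1)/q$ and $b=1/\mu$, and consider the equation
\begin{equation}\label{eq:closing}
e^{\ii\phi}\mu a-1-q(b-1)=0.
\end{equation}
It holds at $(\mu,\phi)=(1,0)$. There, the derivatives of its left-hand side in $\mu$ and $\phi$ are $\kappa/q\ne0$ and $\ii$. For small $\phi>0$, the implicit function theorem gives a solution with $\mu=1-\ii\phi q/\kappa+O(\phi^2)$, and hence
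\[
a=1-\ii\phi/\kappa+O(\phi^2),\qquad b=1+\ii\phi q/\kappa+O(\phi^2).
\]
By \eqref{eq:signs}, there is $c>0$ such that, for all small $\phi>0$,
\begin{equation}\label{eq:ring}
|a|,\,|b|\le1-c\phi,\qquad |\arg a|,\,|\arg b|<\phi/2.
\end{equation}

Take $\phi=2\pi/m$ with $m$ a large integer, put $\omega=e^{\ii\phi}$, and use as input the $3m$ points
\[
X=\{\omega^k,\ \omega^ka,\ \omega^kb:\ 0\le k<m\}.
\]
We claim that each $x\in\{1,a,b\}$ attends only to the token $1$. By \eqref{eq:ring}, the point $1$ is strictly closer in angle to $x$ than any other $\omega^k$. Also $\langle x,1\rangle\ge|x|(1-\phi^2/8)$, whereas $\langle x,\omega^ka\rangle$ and $\langle x,\omega^kb\rangle$ are at most $|x|(1-c\phi)$. The claim follows for large $m$.

By \eqref{eq:PQ} and \eqref{eq:closing}, one layer therefore acts as
\[
1\mapsto1=\mu b,\qquad a\mapsto1+q(a-1)=\mu,\qquad b\mapsto1+q(b-1)=\omega\mu a.
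\]
The dynamics commute with multiplication by any nonzero complex number. Thus $X$ is mapped onto $\mu X$, and the configuration at time $t$ is $\mu^tX$. Since $0\notin X$ and $|\mu|=1/|b|>1$, all tokens diverge exponentially.
\end{proof}

\subsection{Loss of expansion causes oscillation}
An example covered by Theorem~\ref{thm:fail}(ii) is $V=\left(\begin{smallmatrix}1&-6\\0&2\end{smallmatrix}\right)\oplus0$ with $w=(3,1,0)^\top$.

\begin{proof}[Proof of Theorem~\ref{thm:fail}(ii)]
Since $\ker V\perp\ran V$, we may remove the kernel component of $w$ and assume $w\in\ran V$. Put $x=(I+V)w$, $y=Qx+x$ and $z=Qx-x$. These vectors lie in $\ran V$ and satisfy
\[
\langle y,z\rangle=\|w\|^2-\|x\|^2>0,\qquad Qz+Py=-z.
\]
Take a unit vector $e\in\ker V$ and consider the three tokens
\[
y+Le,\qquad -y+Le,\qquad \pm z+e.
\]
For large $L$ and either sign, the first two attend only to themselves, and the third attends only to $\pm y+Le$. It is mapped to $\mp z+e$, so we have an orbit of period two.

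All maximizers along this orbit are unique. Hence there is $r\in(0,\|z\|_\square)$ such that perturbing each token by at most $r$ in $\|\cdot\|_\square$ leaves the attention sets unchanged in both phases. By Lemma~\ref{lem:box}, such a perturbation remains of size at most $r$ for all time. The third token then alternates between two disjoint closed balls.
\end{proof}

\subsection{Non-symmetric attention can cause rotation}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(iii)]
Write $\R^5=\mathbb C\times\mathbb C\times\R$, and let $A(x,c,h)=(e^{\ii\theta}x,c,h)$ with $0<\theta<\pi/4$. Choose an integer $m>\pi/\theta$ and put $\omega=e^{2\pi\ii/m}$. Take the tokens $(\omega^k,L\omega^k,L)$ for $0\le k<m$, together with one token $(x^t,0,1)$ starting from $x^0=1$.

Let $L$ be large. As long as $0<|x^t|\le1$, the first $m$ tokens attend only to themselves, and
\[
x^{t+1}=\frac{x^t+\alpha\eta^t}{1+\alpha},
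\]
where $\eta^t$ is the mean of the one or two points $\omega^k$ closest in angle to $e^{\ii\theta}x^t$. We have $\cos(\pi/m)\le|\eta^t|\le1$, and the angle between $\eta^t$ and $x^t$ lies in $[\theta-\pi/m,\theta+\pi/m]\subset(0,\pi/2)$. By induction, $0<|x^t|\le1$ for all $t$. If $x^t$ converged, then $\eta^t$ would have the same nonzero limit. The angle between them would tend to zero, which is impossible.
\end{proof}

\subsection{Tied weights restore convergence}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Put $P_h=N^{-1}V_h$, so that \eqref{eq:multi} becomes
\[
z_i^{t+1}-z_i^t=\sum_hP_h(y_{i,h}^t-z_i^t).
\]
Each choice of attention sets defines a linear map on configurations $Z=(z_i)_i$. Let $\mathcal F$ be the finite family of these maps, and write $Z^{t+1}=F_tZ^t$ with $F_t\in\mathcal F$. In each coordinate of the common eigenbasis, the $P_h$ are non-negative numbers with sum less than one. Every $F\in\mathcal F$ is therefore non-expansive in the norm $|Z|=\max_i\|z_i\|_\square$. In particular, $|Z^t|\le|Z^0|$.

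Since $A_h=P_h^\top M$, the hardmax rule gives
\[
\langle Mz_i^t,z_i^{t+1}-z_i^t\rangle=\sum_h\langle A_hz_i^t,y_{i,h}^t-z_i^t\rangle\ge0.
\]
Hence $\|z_i^{t+1}-z_i^t\|_M^2\le\|z_i^{t+1}\|_M^2-\|z_i^t\|_M^2$. Summing over $t$ and using the equivalence of norms on $\R^d$ proves the stated estimate. In particular, $|Z^{t+1}-Z^t|\to0$.

Let $S$ be an accumulation point of $(Z^t)_t$. Take any $r>0$ such that $|FS-S|>3r$ for all $F\in\mathcal F$ with $FS\ne S$. Choose $T$ such that $|Z^T-S|\le r$ and $|Z^{t+1}-Z^t|\le r$ for $t\ge T$. If $t\ge T$ and $|Z^t-S|\le r$, then
\[
|F_tS-S|\le|F_t(S-Z^t)|+|Z^{t+1}-Z^t|+|Z^t-S|\le3r.
\]
Thus $F_tS=S$, and $|Z^{t+1}-S|=|F_t(Z^t-S)|\le r$. By induction this bound holds for all $t\ge T$. As $r$ can be arbitrarily small, $Z^t\to S$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}
We have shown that clustering in hardmax transformers does not depend on a shrinking convex hull. For positive definite attention, it is enough that $I+V$ expands the attention norm off $\ker V$ and that $V$ is diagonalizable with non-negative eigenvalues. Two groups of questions remain open.

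\subsection*{Stabilization of leaders}
The set $\LL_t$ is eventually constant for every input when $V$ is scalar, and for almost every input when $V$ is singular and admissible. We have not proven this for invertible non-scalar $V$. In that case, Theorem~\ref{thm:main} gives convergence and describes the limits, but it does not give finite-time arrival of leaders or an unconditional exponential rate.

\subsection*{Other parameter matrices}
Theorem~\ref{thm:fail} does not classify all pairs $(A,V)$ for which tokens always converge. We do not know whether diagonalizability can be omitted from (A3) when the spectrum is real and non-negative. Our results also do not cover the nilpotent value matrix simulated in \cite[\S7]{AFZ}, or a singular attention matrix paired with an invertible value matrix.

\begin{thebibliography}{9}

\bibitem{AFZ}
A.~Alcalde, G.~Fantuzzi and E.~Zuazua,
Clustering in pure-attention hardmax transformers and its role in sentiment analysis,
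\emph{SIAM J. Math. Data Sci.} 7 (2025), 1367--1393. arXiv:2407.01602.

\bibitem{AFZ2}
A.~Alcalde, G.~Fantuzzi and E.~Zuazua,
Exact sequence interpolation with transformers,
\emph{Math. Found. Mach. Learn.} 2 (2026), article 2. arXiv:2502.02270.

\bibitem{AGR}
A.~Alcalde, B.~Geshkovski and D.~Ruiz-Balet,
Attention's forward pass and Frank--Wolfe,
\emph{Proc. 43rd International Conference on Machine Learning}, PMLR 306, 2026. arXiv:2508.09628.

\bibitem{Alt}
C.~Altafini,
Asymptotic analysis of discrete-time self-attention dynamics in transformers,
arXiv:2610.13518, 2026.

\bibitem{BHOT}
V.~D.~Blondel, J.~M.~Hendrickx, A.~Olshevsky and J.~N.~Tsitsiklis,
Convergence in multiagent coordination, consensus, and flocking,
\emph{Proc. 44th IEEE Conference on Decision and Control}, 2005.

\bibitem{EKN}
L.~Elsner, I.~Koltracht and M.~Neumann,
Convergence of sequential and asynchronous nonlinear paracontractions,
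\emph{Numer. Math.} 62 (1992), 305--319.

\bibitem{GLPR}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy and P.~Rigollet,
The emergence of clusters in self-attention dynamics,
\emph{Advances in Neural Information Processing Systems} 36, 2023. arXiv:2305.05465.

\bibitem{SABP}
M.~E.~Sander, P.~Ablin, M.~Blondel and G.~Peyr\'e,
Sinkformers: transformers with doubly stochastic attention,
\emph{Proc. 25th International Conference on Artificial Intelligence and Statistics}, 2022.

\end{thebibliography}
\end{document}
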